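# Spectral bounds beyond the semidefinite relaxation for generic (−1,1)-quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the problem

$$(QP)\quad \min\{x^tQx \mid x\in\{-1,1\}^n\},$$

the spectral bounds of Ben-Ameur and Neto improve on an inexact semidefinite bound in polynomial time, provided the smallest eigenvalue of the optimally shifted matrix has bounded multiplicity. We extend these bounds and obtain polynomial-time guarantees that do not involve this multiplicity. Semidefinite programs are counted as solvable in polynomial time.

Let $g$ be the gap of the semidefinite relaxation. The improvement is strict whenever $g>0$ and the optimal face of the relaxation has bounded dimension. Suppose next that the $m$ nonzero entries above the diagonal are independent, with bounded densities on $[-1,1]$. Then, with probability 0.99, a fraction $\Omega(1/(m\log^{3/2}n))$ of the gap is closed. If the graph of $Q$ also has bounded degree, the improvement is $\Omega(g^2/m)$ with high probability. This order is best possible if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On three-dimensional grids with uniform weights in $[-1,1]$, the improvement is $\Omega(n)$ with high probability, whereas the original bounds of fixed order gain $O(n^{3/4})$ for every diagonal shift.

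*Keywords:* Unconstrained quadratic programming; Semidefinite programming; Maximum cut problem; Smoothed analysis

## 1. Introduction

Let $Q$ be a real symmetric matrix of order $n$. We study lower bounds for

$$(QP)\qquad Z^*=\min\{x^tQx\mid x\in\{-1,1\}^n\}.$$

This problem contains the maximum cut problem, so it is NP-hard (Karp, 1972). It also models ground states of spin glasses (Barahona et al., 1988). Its classical semidefinite relaxation is

$$Z_{SDP}=\min\{\langle Q,X\rangle\mid X\in\mathcal E\},\qquad \mathcal E=\{X\succeq0\mid X_{ii}=1 \text{ for all } i\}.$$

We call $g=Z^*-Z_{SDP}$ the *gap*. By duality, $Z_{SDP}$ is the maximum over $u\in\mathbb R^n$ of $n\lambda_1(Q+Diag(u))-\sum_iu_i$, where $\lambda_1$ denotes the smallest eigenvalue (Poljak and Rendl, 1995).

Ben-Ameur and Neto (2008, 2010) strengthened this bound by using the other eigenvalues. Let $A$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Let $d_j$ be the distance from $\{-1,1\}^n$ to the span of $v_1,\dots,v_j$. For $0\le p\le n-1$, the *spectral bound of order $p$* is

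$$SB_p(A)=n\lambda_1+\sum_{j=1}^{p}d_j^2(\lambda_{j+1}-\lambda_j).$$

**Proposition 1.1** (Ben-Ameur and Neto, 2010, Proposition 2.1). *For all $u$ and $p$, we have $Z^*\ge SB_p(Q+Diag(u))-\sum_iu_i$.*

For fixed $p$ this bound is computable in polynomial time. Take an optimal shift $u$, and let $r$ be the multiplicity of the smallest eigenvalue of $Q+Diag(u)$. If $g>0$, the bound of order $r$ exceeds $Z_{SDP}$ (see also Malik et al., 2006), but those of smaller order equal $Z_{SDP}$. This yields a polynomial-time improvement when $r$ is bounded.

Later work also relies on having few small eigenvalues. Sun et al. (2012) and Xia et al. (2012) use distances to affine subspaces and weighted distances, computed by cell enumeration. The results of Guruswami and Sinop (2012, 2013) close a fraction of the gap given by the $p$th normalized eigenvalue, in time exponential in $p$. Anderson et al. (2025) give faster algorithms for graphs of bounded threshold rank.

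For graphs of bounded degree, triangle inequalities improve the worst-case ratio of Goemans and Williamson (1995); see Feige et al. (2002) and Buhai et al. (2026). Such a result forces an improvement on $Z_{SDP}$ only for instances close to the worst ratio. Nagda et al. (2025) use local arguments to beat the eigenvalue bound on random 3- and 4-regular graphs. We know of no earlier guarantee, in terms of $g$, for perturbed weights on an arbitrary graph.

We use the following notation. The graph $H=(V,E)$ of $Q$ has an edge $e=ij$ of weight $w_e=Q_{ij}$ for each nonzero entry above the diagonal. We assume it has no isolated vertex, and put

$$m=|E|,\qquad W=\sum_{e}|w_e|,\qquad r_i=\sum_{e\ni i}|w_e|,\qquad x_e=x_ix_j,\qquad X_e=X_{ij}.$$

Since $Z^*\le\operatorname{tr}Q$ and $Z_{SDP}\ge\operatorname{tr}Q-2W$, we have $g\le2W$.

An instance is *$\phi$-smooth* if $H$ is fixed and the weights are independent random variables in $[-1,1]$ with densities at most $\phi$. This usual model of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006) includes small random perturbations of arbitrary weights. A vertex $i$ is *$\gamma$-separated* if $|\sum_{e\ni i}\sigma_ew_e|\ge\gamma r_i$ for all coefficients $\sigma_e\in\{-1,0,1\}$ that are not all zero.

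We count eigenvalue computations and semidefinite programs as polynomial-time operations. Remark 3.8 discusses finite precision. Our main result is the following, where $c>0$ is an absolute constant.

**Theorem 1.2.** *In each case below, a lower bound $B\le Z^*$ with the stated property can be computed in polynomial time.*

*(a) Fix $k$. If the set of optimal solutions of the semidefinite relaxation has dimension at most $k$, and $g>0$, then $B>Z_{SDP}$.*

*(b) For a $\phi$-smooth instance on any graph and $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$B-Z_{SDP}\ \ge\ \frac{c\,\delta}{\phi\, m\log(m/\delta)\sqrt{\log n}}\;g .$$

*(c) Fix $\Delta\ge2$. For a $\phi$-smooth instance in which all vertices, except possibly one, have degree at most $\Delta$, with probability at least $1-33\Delta^6/\sqrt m$,*

$$B-Z_{SDP}\ \ge\ \frac{c}{\Delta^8\,9^{\Delta}\phi^2}\cdot\frac{g^2}{m}.$$

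*(d) If every edge has a $\gamma$-separated end, where $\gamma>0$, then*

$$B-Z_{SDP}\ \ge\ c\,\gamma^2\max\Big\{\frac{g}{\sqrt{\log n}},\ \frac{g^2}{W}\Big\}.$$

*In this case the running time is also polynomial in $1/\gamma$.*

The bounds are valid for every outcome of the weights. Randomness is used only to estimate the improvement.

Part (a) contains the case of bounded multiplicity. Indeed, the range of every optimal $X$ lies in the first eigenspace, so the optimal set has dimension at most $r(r+1)/2$. It also covers almost every $Q$, since a generic linear function has a unique minimizer on $\mathcal E$. The exceptional vertex in (c) allows linear terms, and hence sparse $(0,1)$-quadratic problems.

Section 2 defines the bounds, and Section 3 compares them with $Z_{SDP}$ and proves Theorem 1.2. Section 4 compares them with Proposition 1.1 on maximum cut instances. Section 5 gives limits on what any polynomial-time bound can achieve, and Section 6 concludes.

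## 2. Bounds from edge penalties

Fix an optimal shift $u$, normalized so that $S=Q+Diag(u)$ has smallest eigenvalue $0$. Then

$$x^tQx=Z_{SDP}+x^tSx\quad\text{for } x\in\{-1,1\}^n,\qquad g=\min_{x\in\{-1,1\}^n}x^tSx .$$

Proposition 1.1 bounds $x^tSx$ from below by a constant. We first bound it from below by another quadratic form, through an inequality that need only hold on $\{-1,1\}^n$.

### 2.1. Extended spectral bounds

A *penalty* is a family of signs $s_e\in\{-1,1\}$ and costs $c_e\ge0$, for $e\in E$, such that

$$x^tSx\ \ge\sum_{e:\ x_e\ne s_e}c_e\qquad\text{for all }x\in\{-1,1\}^n. \tag{1}$$

The signs need not come from a vector of $\{-1,1\}^n$. The matrix $M$ of the penalty is defined by $y^tMy=\frac14\sum_{e=ij}c_e(y_i-s_ey_j)^2$. It is positive semidefinite, the right side of (1) equals $x^tMx$, and

$$\langle M,X\rangle=\tfrac12\sum_ec_e(1-s_eX_e)\qquad\text{for }X\in\mathcal E .$$

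**Proposition 2.1.** *For every penalty, every $\theta\in[0,1]$, every $u'\in\mathbb R^n$ and every $p$,*

$$Z^*\ \ge\ Z_{SDP}+SB_p\big((1-\theta)S+\theta M+Diag(u')\big)-\sum_iu'_i .$$

**Proof.** By (1), $x^tSx\ge x^t((1-\theta)S+\theta M)x$ on $\{-1,1\}^n$. Apply Proposition 1.1 to the latter form. □

The choice $\theta=0$ gives Proposition 1.1 with an arbitrary shift. We will use $\theta=1/2$, $p=0$ and the best $u'$. The resulting bound is $Z_{SDP}+G$, where

$$G=\tfrac12\min\{\langle S+M,X\rangle\mid X\in\mathcal E\}.$$

Let $\mathcal E^\triangle$ consist of the matrices of $\mathcal E$ that satisfy the triangle inequalities $aX_{ij}+bX_{jk}+abX_{ik}\ge-1$ for all $a,b\in\{-1,1\}$. Define $G^\triangle$ like $G$, with $\mathcal E^\triangle$ in place of $\mathcal E$. Then $0\le G\le G^\triangle\le g$, so $Z_{SDP}+G^\triangle$ is also a lower bound.

### 2.2. Penalties from contractions

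For $e=ij$ and $s\in\{-1,1\}$, let

$$h_e(s)=\min\{\langle S,X\rangle\mid X\in\mathcal E,\ X_e=s\},\qquad h_e=\max\{h_e(1),h_e(-1)\}.$$

Thus $h_e(s)$ is the semidefinite bound for $x^tSx$ after substituting $x_j=sx_i$. Choose $s_e$ so that $h_e(-s_e)=h_e$.

**Proposition 2.2.** *Suppose $h_e>0$ for all $e$, and let $\kappa=\sum_e|w_e|/h_e$. Then the signs $s_e$ and the costs $c_e=|w_e|/\kappa$ form a penalty.*

**Proof.** If $x_e\neq s_e$, then $h_e\le x^tSx$, so $c_e\le\frac{|w_e|}{\kappa h_e}\,x^tSx$. Sum over these edges. □

If some $h_e$ vanishes, we use the zero penalty.

### 2.3. Penalties from the rows of the matrix

The relaxation is exact if and only if $Sx=0$ for some $x\in\{-1,1\}^n$ (Delorme and Poljak, 1993). We measure the failure of each row of this system by

$$t_i(x)=x_i(Sx)_i=S_{ii}+\sum_{e\ni i}w_ex_e .$$

Minimizing such a residual over sign vectors is the idea behind the gap inequalities of Laurent and Poljak (1996).

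**Proposition 2.3.** *For all $x\in\{-1,1\}^n$, we have $x^tSx\ge\sum_i t_i(x)^2/(4r_i)$.*

**Proof.** An optimal solution $X^*$ of the relaxation satisfies $SX^*=0$, so $S_{ii}=-\sum_{e\ni i}w_eX^*_e\le r_i$. We only need $S_{ii}\le3r_i$. With $P=4Diag(r_1,\dots,r_n)$, the matrix $P-S$ is then diagonally dominant, so $S\preceq P$. Hence $\|P^{-1/2}S^{1/2}\|\le1$, and $\|P^{-1/2}Sx\|^2\le\|S^{1/2}x\|^2$. □

We now share the rows among the edges. Choose numbers $\pi_{ei}\ge0$ with $\sum_e\pi_{ei}\le1$ for each vertex $i$, and put

$$c_e(s)=\min\Big\{\sum_i\frac{\pi_{ei}}{4r_i}t_i(x)^2\ \Big|\ x\in\{-1,1\}^n,\ x_e=s\Big\},\qquad c_e=\max\{c_e(1),c_e(-1)\}.$$

Choose $s_e$ so that $c_e(-s_e)=c_e$. To compute $c_e(s)$, it suffices to enumerate the signs of the ends of $e$, of the vertices $i$ with $\pi_{ei}>0$, and of their neighbours.

For $x,y\in\{-1,1\}^n$ write

$$\sigma_f=\tfrac12(x_f-y_f)\in\{-1,0,1\},\qquad \ell_i(x,y)=\sum_{f\ni i}\sigma_fw_f .$$

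**Proposition 2.4.** *These signs and costs form a penalty, and*

$$c_e\ \ge\ \min_{x,y:\ x_e\neq y_e}\ \sum_i\frac{\pi_{ei}}{4r_i}\,\ell_i(x,y)^2. \tag{2}$$

**Proof.** If $x_e\ne s_e$, then $c_e\le\sum_i\pi_{ei}t_i(x)^2/(4r_i)$. Summing over these edges and applying Proposition 2.3 gives (1).

Let $x$ attain $c_e(1)$ and let $y$ attain $c_e(-1)$. The cost $c_e$ is at least the average of these two values, and

$$\tfrac12\big(t_i(x)^2+t_i(y)^2\big)\ge\tfrac14\big(t_i(x)-t_i(y)\big)^2=\ell_i(x,y)^2 .$$

This proves (2). □

The diagonal of $S$ depends on the whole instance, but it has cancelled in (2). For this reason we will need no information on the distribution of the optimal shift or of the eigenvectors.

## 3. Comparison with the semidefinite bound

### 3.1. Two rounding inequalities

If the costs are large and $G$ is small, a minimizer defining $G$ is nearly optimal for the relaxation and nearly integral on the edges. Rounding it then shows that $g$ is small.

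**Proposition 3.1.** *Consider any penalty. Let $F$ be a set of edges of positive cost, and let $K_F=\sum_{e\in F}w_e^2/c_e$. Then*

$$g\ \le\ 2G+4\sqrt{K_FG}+2\sum_{e\notin F}|w_e|. \tag{3}$$

*In particular, if all costs are positive,*

$$G\ \ge\ \frac{g^2}{16W+32K_E}. \tag{4}$$

**Proof.** Let $X$ attain $G$. The numbers $\langle S,X\rangle$ and $\langle M,X\rangle$ are nonnegative, so each is at most $2G$. Hyperplane rounding (Goemans and Williamson, 1995) gives a random $z\in\{-1,1\}^n$ with $\mathbb E\,z_e=\frac2\pi\arcsin X_e$. Therefore

$$g\le\mathbb E\,z^tSz=\langle S,X\rangle+2\sum_ew_e\Big(\frac2\pi\arcsin X_e-X_e\Big).$$

Write $|X_e|=\cos\psi$ with $0\le\psi\le\pi/2$. Concavity of the cosine and the sine on this interval gives

$$\Big|\frac2\pi\arcsin X_e-X_e\Big|=\cos\psi-1+\frac{2\psi}\pi\le\frac{2\psi}{\pi}\le\sqrt2\sin\frac\psi2=\sqrt{1-|X_e|}.$$

The last quantity is at most $1$ and at most $\sqrt{1-s_eX_e}$. By the Cauchy–Schwarz inequality,

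$$\sum_{e\in F}|w_e|\sqrt{1-s_eX_e}\le\sqrt{2K_F\langle M,X\rangle}\le2\sqrt{K_FG}.$$

This proves (3).

Now take $F=E$. Since $G\le g\le2W$, we get $g\le\sqrt G\,(2\sqrt{2W}+4\sqrt{K_E})$. Squaring gives (4). □

The second inequality uses the rounding theorem of Agarwal et al. (2005) for Min UnCut. It states that, for some $\alpha_n=O(\sqrt{\log n})$, the following holds. For all $X\in\mathcal E^\triangle$, all signs $s_e$ and all weights $a_e\ge0$, there is $z\in\{-1,1\}^n$ with

$$\sum_ea_e(1-s_ez_e)\le\alpha_n\sum_ea_e(1-s_eX_e). \tag{5}$$

Rounding relative to a prescribed sign pattern also appears in the work of Makarychev et al. (2014) on stable instances.

**Proposition 3.2.** *If a penalty satisfies $|w_e|\le\kappa c_e$ for all $e$, then*

$$G^\triangle\ \ge\ \frac{g}{2+8(\alpha_n+1)\kappa}.$$

**Proof.** Let $X$ attain $G^\triangle$, and take $z$ from (5) with $a_e=|w_e|$. Since $|z_e-X_e|\le(1-s_ez_e)+(1-s_eX_e)$,

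$$g\le z^tSz\le\langle S,X\rangle+2(\alpha_n+1)\sum_e|w_e|(1-s_eX_e)\le\langle S,X\rangle+4(\alpha_n+1)\kappa\langle M,X\rangle .$$

Both inner products are at most $2G^\triangle$. □

### 3.2. Arbitrary graphs

In this subsection we use the penalty of Section 2.2.

**Proposition 3.3.** *If the relaxation has a unique optimal solution and $g>0$, then $G>0$. More generally, Theorem 1.2(a) holds.*

**Proof.** If $h_e=0$, there are optimal solutions with $X_e=1$ and with $X_e=-1$. Uniqueness therefore makes all costs positive, and (4) gives $G>0$.

For the general case, let $T$ be a set of at most $k$ pairs of indices. Each consistent way of fixing the products $x_ix_j$, $ij\in T$, gives a subproblem of the form $(QP)$. Its relaxation is the original one with the corresponding entries of $X$ fixed. Compute the new bound for each subproblem, and let $B_T\le Z^*$ be the smallest of these bounds. Put $B=\max_TB_T$, a maximum over $O(n^{2k})$ sets.

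Since the optimal set has dimension at most $k$, there is a set $T$ whose entries determine an optimal solution uniquely. For this $T$, each subproblem either has semidefinite value above $Z_{SDP}$, or has value $Z_{SDP}$, a unique semidefinite optimum and a positive gap. In both cases its new bound exceeds $Z_{SDP}$. □

The next proof uses the isolation argument of Mulmuley et al. (1987), in the continuous form of Beier and Vöcking (2006).

**Proposition 3.4.** *For a $\phi$-smooth instance and $0<\delta\le 1/2$, with probability at least $1-\delta$ all $h_e$ are positive and*

$$\sum_e\frac{|w_e|}{h_e}\le\frac{\phi m}{\delta}\Big(2+\log\frac m\delta\Big).$$

**Proof.** The difference $h_e(1)-h_e(-1)$ does not change when $S$ is replaced by $Q$ in the definition of $h_e(s)$. It therefore equals $4(w_e-a_e)$, where $a_e$ depends only on the other weights. As both values are nonnegative, $h_e\ge4|w_e-a_e|$. Hence $\Pr(h_e\le t)\le\phi t/2$.

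Let $L=\phi m/\delta$. With probability at least $1-\delta/2$, we have $1/h_e\le L$ for all $e$. Moreover,

$$\mathbb E\min\{1/h_e,L\}\le\phi+\int_\phi^L\frac{\phi}{2y}\,dy=\phi\Big(1+\frac12\log\frac m\delta\Big).$$

Apply Markov's inequality, with failure probability $\delta/2$, to the sum of these truncated variables. □

Propositions 2.2, 3.2 and 3.4 prove Theorem 1.2(b), with $B=Z_{SDP}+G^\triangle$.

### 3.3. Graphs of bounded degree

Suppose that every vertex other than $o$ has degree at most $\Delta$. For each edge $e$, choose an end $i(e)\ne o$. Let $N_e$ be the set of vertices at distance at most two from $i(e)$ in $H-o$. Then $|N_e|\le1+\Delta^2$, and each vertex lies in at most $\Delta(1+\Delta^2)\le2\Delta^3$ of these sets.

We use the penalty of Section 2.3 with $\pi_{ei}=1/(2\Delta^3)$ for $i\in N_e$, and $\pi_{ei}=0$ otherwise. Given $S$, it is computed in $2^{O(\Delta^3)}m$ operations. Evaluating $G$ thus takes two semidefinite programs over $\mathcal E$ and, for fixed $\Delta$, a linear amount of other work.

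To apply (4) we need $K_E=O(m)$. The costs are quadratic in the residuals, so a small residual must be quite unlikely for $w_e^2/c_e$ to have a bounded mean. We show that it requires either a small weight $w_e$ or three independent coincidences. Counting independent linear forms in the weights is familiar from the smoothed analysis of local search (Etscheid and Röglin, 2017).

**Proposition 3.5.** *For a $\phi$-smooth instance on such a graph, with probability at least $1-33\Delta^6/\sqrt m$ all costs are positive and $K_E\le256\,\Delta^89^\Delta\phi^2m$.*

**Proof.** Consider a set $T\subseteq N_e$ of three vertices, with coefficients $\sigma_f\in\{-1,0,1\}$ on the edges meeting $T$. Call $(T,\sigma)$ *admissible* if the three linear forms

$$\ell_i=\sum_{f\ni i}\sigma_fw_f,\qquad i\in T,$$

in the variables $w_f$ are linearly independent. Let $\Gamma_e$ be the minimum of $\max_{i\in T}|\ell_i|$ over the admissible pairs, with $\Gamma_e=\infty$ if there are none.

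*Step 1: a deterministic estimate.* We claim that $x_e\ne y_e$ implies

$$\max_{i\in N_e}|\ell_i(x,y)|\ \ge\ \min\{|w_e|/2,\ \Gamma_e\}. \tag{6}$$

The set $D=\{f\in E\mid x_f\ne y_f\}$ is the cut between $\{i\mid x_i=y_i\}$ and its complement. It contains $e$ and contains no triangle. Let $U$ be the vertex set of the component of $i(e)$ in $(V,D)-o$.

Suppose first that $|U|\ge4$, or that $|U|=3$ and an edge of $D$ joins $U$ to $o$. Then there is a three-element set $T\subseteq U$ that contains $i(e)$, is connected in $D$, and has an edge of $D$ leaving it. We have $T\subseteq N_e$. Assume that $\sum_{i\in T}a_i\ell_i$ is the zero form. The leaving edge forces $a_i=0$ at its end in $T$, and each edge $ij\in D$ inside $T$ forces $a_i+a_j=0$. So all $a_i$ vanish. The pair is admissible, and (6) follows.

In the remaining cases $U\subseteq N_e$. Since $D$ has no triangle, its edges meeting $U$ form a path with one or two edges, one of which is $e$. This path has an end $j\in U$, and its middle vertex $j'$, if any, is in $U$. The first edge has weight $\pm\ell_j$ and the second has weight $\pm(\ell_{j'}-\ell_j)$. Thus $|w_e|\le2\max_{i\in U}|\ell_i|$, which proves (6).

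Since $r_i\le\Delta$ for $i\ne o$, inequalities (2) and (6) give

$$c_e\ge\frac{\min\{|w_e|/2,\Gamma_e\}^2}{8\Delta^4},\qquad\text{and so}\qquad \frac{w_e^2}{c_e}\le8\Delta^4\big(4+\Gamma_e^{-2}\big). \tag{7}$$

*Step 2: the lower tail of $\Gamma_e$.* There are at most $\Delta^627^\Delta$ admissible pairs. For each of them, the coefficient matrix has a nonsingular integer submatrix of order three, whose determinant is at least $1$ in absolute value. Condition on all weights except the three corresponding ones. The three forms then have joint density at most $\phi^3$, so they all lie in $[-t,t]$ with probability at most $(2\phi t)^3$. Consequently

$$\Pr(\Gamma_e\le t)\le(\Lambda t)^3,\qquad \Lambda=2\Delta^23^\Delta\phi\ge1 .$$

In particular, all costs are almost surely positive.

*Step 3: summation.* Put $Y_e=(\Lambda\Gamma_e)^{-2}$ and $Y'_e=\min\{Y_e,m\}$. Step 2 gives $\Pr(Y_e>y)\le y^{-3/2}$. Hence

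$$\Pr(Y_e\ne Y'_e\text{ for some }e)\le m^{-1/2},\qquad\mathbb E\,Y'_e\le3,\qquad\mathbb E\,(Y'_e)^2\le4\sqrt m .$$

Each $Y'_e$ depends on at most $2\Delta^3$ weights, and each weight affects at most $4\Delta^3$ of these variables. So $\sum_eY'_e$ has variance at most $32\Delta^6m^{3/2}$. By Chebyshev's inequality, $\sum_eY_e\le4m$ with probability at least $1-33\Delta^6/\sqrt m$. On this event, (7) gives

$$K_E\le32\Delta^4(1+\Lambda^2)m\le64\Delta^4\Lambda^2m=256\,\Delta^89^\Delta\phi^2m.\qquad\square$$

Since $W\le m$, Proposition 3.5 and (4) prove Theorem 1.2(c), with $B=Z_{SDP}+G$.

### 3.4. Separated weights

Let $F$ be the set of edges with a $\gamma$-separated end. For $e\in F$, choose such an end $i$ and put $\pi_{ei}=|w_e|/r_i$. Set all other $\pi_{ei}$ to zero.

**Proposition 3.6.** *The resulting penalty satisfies $c_e\ge\gamma^2|w_e|/4$ for all $e\in F$. It can be computed in time polynomial in $n$ and $1/\gamma$.*

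**Proof.** If $x_e\neq y_e$, then $|\ell_i(x,y)|\ge\gamma r_i$ at the chosen end, and (2) gives the first claim.

A vertex $i$ is $\gamma$-separated exactly when the subset sums of its weights are at least $\gamma r_i$ apart. These sums lie in an interval of length $r_i$, so such a vertex satisfies $2^{\deg(i)}\le1+1/\gamma$. Both the test for separation and the computation of $c_e$ can therefore be done by enumeration. □

If $F=E$, we may take $\kappa=4/\gamma^2$, and $K_E\le4W/\gamma^2$. Propositions 3.1 and 3.2 then prove Theorem 1.2(d), with $B=Z_{SDP}+G^\triangle$.

The same penalty applies to sparse graphs with many vertices of large degree.

**Proposition 3.7.** *Fix $a,\phi>0$ and $\varepsilon,\delta\in(0,1)$. There is $\gamma>0$ with the following property. Consider a $\phi$-smooth instance in which every vertex set $U$ spans at most $a|U|$ edges. With probability at least $1-\delta$, either $g<\varepsilon m$ or $G\ge\gamma^2\varepsilon^2m/484$.*

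**Proof.** Let $\Delta=\lceil16a/\varepsilon\rceil$. At most $2m/\Delta$ vertices have degree above $\Delta$, and they span at most $\varepsilon m/8$ edges. Any other vertex fails to be $\gamma$-separated with probability at most $2\cdot3^\Delta\Delta\phi\gamma$. Choose $\gamma\le1$ so that this is at most $\delta\varepsilon/8$. By Markov's inequality, $|E\setminus F|\le\varepsilon m/4$ with probability at least $1-\delta$.

On this event, if $g\ge\varepsilon m$, inequality (3) and $G\le2m$ give

$$\varepsilon m/2\le2G+8\sqrt{mG}/\gamma\le11\sqrt{mG}/\gamma.\qquad\square$$

**Remark 3.8.** The quantitative results do not need an exactly optimal shift. Suppose $S\succeq0$ and $\langle S,X^*\rangle\le\eta\le\min_ir_i$. By the Cauchy–Schwarz inequality, $(SX^*)_{ii}^2\le S_{ii}\langle S,X^*\rangle$. Thus $S_{ii}\le r_i+\sqrt{\eta S_{ii}}$, which gives the inequality $S_{ii}\le3r_i$ used in Proposition 2.3. In Proposition 3.4 it suffices to use lower estimates of $h_e(s)$ with error at most $\delta/(2\phi m)$. So parts (b)–(d) of Theorem 1.2 hold with an additive error $O(\eta)$, in time polynomial in $\log(1/\eta)$. For part (a) we claim no a priori bound on the precision needed to detect the strict inequality.

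## 4. The maximum cut problem on three-dimensional grids

When $Q$ has zero diagonal, the maximum weight of a cut of $H$ is $\frac12\sum_ew_e-\frac14Z^*$. Lower bounds for $(QP)$ are thus upper bounds for the maximum cut. In this section $H$ is the cubic grid with $n^{1/3}$ vertices on each side, the usual graph for three-dimensional spin glasses.

**Proposition 4.1.** *For all weights in $[-1,1]$, all $u'\in\mathbb R^n$ and all $1\le p\le n-1$,*

$$SB_p(Q+Diag(u'))-\sum_iu'_i\ \le\ Z_{SDP}+O(n^{3/4}p^{1/4}).$$

**Proof.** Let $A=Q+Diag(u')$, with eigenvalues $\lambda_j$ and eigenvectors $v_j$. Put $\lambda=\lambda_{p+1}$ and $R=\sum_{j\le p}(\lambda-\lambda_j)v_jv_j^t$. Averaging over $\{-1,1\}^n$ gives $d_j^2\le n-j$, so

$$SB_p(A)\le n\lambda-\operatorname{tr}R .$$

Also $R\succeq0$ and $A\succeq\lambda I-R$.

Cut the grid into boxes of side $b=\lceil(n/p)^{1/4}\rceil$, with smaller boxes at the boundary. Colour the boxes with two colours as on a chessboard. Call a box *bad* if its principal submatrix of $A$ has an eigenvalue below $\lambda$. No edge joins two boxes of the same colour. By interlacing, at most $p$ boxes of each colour are bad.

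Let $X^*$ be optimal for the relaxation. Define a block diagonal matrix $X\in\mathcal E$ that is the identity on bad boxes and agrees with $X^*$ on each other box. A bad box $U$ contributes at least $\sum_{i\in U}(\lambda-R_{ii})$ to $\langle A,X\rangle$. Any other box $U$ contributes at least $\lambda|U|$. Hence

$$SB_p(A)\le\langle A,X\rangle=\langle Q,X\rangle+\sum_iu'_i .$$

Finally, $X_e\ne X^*_e$ only for edges between boxes or inside bad boxes, and $X_e=0$ on these edges. There are at most $3n/b+6pb^3=O(n^{3/4}p^{1/4})$ of them, and each contributes at most $2$ to $\langle Q,X-X^*\rangle$. □

**Proposition 4.2.** *If the weights are independent and uniform on $[-1,1]$, the bound of Section 3.3 is at least $Z_{SDP}+\Omega(n)$ with probability tending to one.*

**Proof.** By Theorem 1.2(c), it suffices to show that $g=\Omega(n)$ with probability tending to one.

Choose $\Omega(n)$ unit squares so that no edge meets two of them. Call a square *special* if its four weights have negative product and absolute value at least $0.99$, and all other edges meeting it have absolute weight at most $0.01$. These events are independent and have probability bounded below. So there are $\Omega(n)$ special squares with probability tending to one.

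For each special square, round the at most 20 weights involved to $-1$, $0$ or $1$. Changing one weight by at most $0.01$ changes the gap by at most $0.04$. After rounding, the square is a component with optimal value $-4$ and semidefinite value $-4\sqrt2$. The gap is nonnegative and additive over components. Therefore $g$ is at least $4\sqrt2-4-0.8>0.8$ times the number of special squares. □

On these instances, the bound of Proposition 1.1 needs order $p=\Omega(n)$ to match the new bound, whatever the shift.

## 5. Limits of polynomial-time bounds

In this section, a *polynomial-time bound* is a polynomial-time algorithm that returns a number $B\le Z^*$ on every instance. We first show that bounded degree alone does not suffice.

**Proposition 5.1.** *There are constants $\Delta$ and $\varepsilon>0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time bound has $B\le Z_{SDP}$ on some instance with maximum degree at most $\Delta$, weights in $[-1,1]$ and $g\ge\varepsilon m$.*

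**Proof.** Consider 3SAT formulas with three distinct variables per clause and five occurrences per variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a constant fraction of the clauses (Feige, 1998).

Encode "true" by $1$, and let $L_C$ be the sum of the three literals of clause $C$. Take a bounded-degree graph on the clauses with edge expansion at least $1$. With new variables $y_C,a_C,b_C$, consider the form

$$\sum_C(L_C-y_C+a_C+b_C)^2+\sum_{C\sim C'}(y_C-y_{C'})^2. \tag{8}$$

Its graph has bounded degree, and its coefficients are bounded.

When $y_C=1$, the minimum of the term of $C$ over $a_C,b_C$ is $0$ if $C$ is satisfied and $4$ otherwise. After a global change of sign, at most half of the $y_C$ equal $-1$, and the second sum is at least four times their number. So the minimum of (8) is four times the minimum number of violated clauses.

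The semidefinite value of (8) is always $0$. Assign orthonormal vectors to the variables of the formula, and one further orthogonal unit vector to all the $y_C$. Then $L_C-y_C$ has length $2$, and we take $a_C=b_C=-(L_C-y_C)/2$.

After scaling the weights into $[-1,1]$, a bound contradicting the proposition would distinguish the two kinds of formulas by the test $B>0$. □

Next, a polynomial loss in Theorem 1.2(b) is unavoidable, although the two exponents do not match.

**Proposition 5.2.** *Fix $0<\varepsilon\le1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time bound satisfies $B-Z_{SDP}\ge n^{-1/2+\varepsilon}g$ with probability at least $2/3$ on every $1$-smooth instance.*

**Proof.** Let $A$ be the matrix of (8), of order $N$, with entries bounded in absolute value by a constant $b$. Let $A^0$ be $A$ with its diagonal set to zero. Put $t=N^{\lceil3/\varepsilon\rceil}$, $n=Nt$ and $Q_0=\frac1{2b}A^0\otimes J_t$, where $J_t$ is the all-ones matrix.

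Consider the averages of the variables, or of the vectors, in each block. Since $A\succeq0$ has semidefinite value $0$, the semidefinite value of $Q_0$ is $z_0=-t^2\operatorname{tr}A/(2b)$. The form of $A^0$ is multilinear, so its minimum over $[-1,1]^N$ is attained at a vertex. Hence the optimal value for $Q_0$ is $z_0$ if the formula is satisfiable, and at least $z_0+2t^2/b$ otherwise.

Add independent uniform noise in $[-1/2,1/2]$ to all entries above the diagonal, symmetrically. This gives a $1$-smooth instance on the complete graph. With probability tending to one, the noise matrix has norm at most $\sqrt n$ (Füredi and Komlós, 1981), so both values change by at most $n^{3/2}$.

A satisfiable formula then gives $B\le z_0+n^{3/2}$. For large $N$, an unsatisfiable one gives $g\ge n^2/(bN^2)$. The assumed guarantee and $n^\varepsilon\ge N^3$ then give $B>z_0+n^{3/2}$. □

Finally, the quadratic dependence on $g$ in Theorem 1.2(c) is optimal.

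**Proposition 5.3.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $\Delta$ such that, for every sufficiently small $\varepsilon>0$, no polynomial-time bound has the following property: on every $2$-smooth instance of maximum degree at most $\Delta$, with probability at least $2/3$, either $g<\varepsilon m$ or $B-Z_{SDP}\ge36\Delta^2\varepsilon^2m$.*

**Proof.** Let $\tau$ be the minimum number of uncut edges in a multigraph with $m_0$ edges. Under the conjecture, for every small $\eta>0$ it is NP-hard to distinguish $\tau\le2\eta m_0$ from $\tau\ge\sqrt\eta\,m_0/2$ (Khot et al., 2007; Mossel et al., 2010).

Following Papadimitriou and Yannakakis (1991), replace each vertex by a bounded-degree graph with edge expansion at least $1$, having one vertex for each incident edge. The result is a simple graph of maximum degree at most a constant $\Delta$, with $m_0\le m\le\Delta m_0$. Give the original edges positive weights and the new edges negative weights, and call $e$ *violated* if $w_ex_e>0$. Setting each expander to its majority sign does not increase the number of violated edges, so the minimum number is $\tau$. With zero diagonal,

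$$x^tQx=-2W+4\sum_{e\text{ violated}}|w_e|,\qquad Z_{SDP}\ge-2W. \tag{9}$$

Draw the $|w_e|$ independently and uniformly from $[1/2,1]$, and take $\eta=(2\Delta\varepsilon)^2$. In the first case,

$$\max\{B,Z_{SDP}\}\le Z^*\le-2W+8\eta m_0 .$$

In the second case, $Z^*\ge-2W+\sqrt\eta\,m_0$. If $Z_{SDP}<-2W+9\eta m_0$ and $\eta$ is small, then $g\ge\sqrt\eta\,m_0/2\ge\varepsilon m$. The assumed property therefore gives, with probability at least $2/3$,

$$\max\{B,Z_{SDP}\}\ge-2W+9\eta m_0 .$$

This distinguishes the two cases. □

The same graph explains the factor $\sqrt{\log n}$ in Theorem 1.2(d). Colour its edges properly with colours $0,\dots,\Delta$, and give colour $j$ the absolute weight $2^{-j}$. Every vertex is then $2^{-\Delta-1}$-separated. By (9), a bound that closes a fraction $\rho$ of the gap estimates $\tau$ within a factor $2^\Delta/\rho$. Improving the order $1/\sqrt{\log n}$ would thus improve the factor of Agarwal et al. (2005) for the value of Min UnCut. A constant factor is hard under the Unique Games Conjecture, and a recent preprint (OpenAI, 2026) states NP-hardness without that conjecture.

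## 6. Conclusion

Applying a spectral bound to the average of the shifted matrix and a penalty matrix removes the need for a small first eigenspace on generic instances. For smooth weights on a graph of bounded degree, two semidefinite programs give an improvement of order at least $g^2/m$ with high probability. This order is optimal under the assumptions of Proposition 5.3.

The constant in that guarantee decreases exponentially with the degree, and we do not know whether this is necessary. For dense smooth instances, Theorem 1.2(b) closes a fraction of about $n^{-2}$ of the gap, while Proposition 5.2 excludes $n^{-1/2+\varepsilon}$; the correct exponent is open. We have not evaluated the bounds numerically.
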